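# Sharp Growth Conditions for Linear Convergence of a Tseng-Type Algorithm for Split Variational Inclusion and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haghi, Safari and Fallahi proved that a Tseng-type algorithm converges linearly when its Lipschitz operator $B$ is strongly monotone, whatever the other data are. We determine how far this growth hypothesis can be weakened. Let $\kappa_n<\infty$ be the condition number of $B$ at distance $2^{-n}$ from the solution. For every fixed $B$ and sufficiently small initial step-size, consider the number of iterations needed for accuracy $2^{-N}$, in the worst case over the other data. Up to constant factors in the count and the accuracy, it lies between a weighted packing number $\Pi(N)$ and the sum $\kappa_0+\dots+\kappa_N$. Every gradient attains the upper end. For every possible sequence $(\kappa_n)$, some operator on $\ell^2$ with comparable condition numbers attains the lower end. Consequently, Q-linear convergence for all data and parameters is equivalent to boundedness of $(\kappa_n)$. For gradients, R-linear convergence for all data and parameters is equivalent to boundedness of its arithmetic means. For general monotone operators the second equivalence fails, already in the plane.

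**AMS Subject Classification:** 65K15, 47H05, 47J25.

**Keywords and Phrases:** Split variational inclusion, Tseng's method, R-linear convergence, Q-linear convergence, Lower bound.

## 1 Introduction

Let $H$ be a real Hilbert space, let $G_1,G_2:H\to2^H$ be maximal monotone, and let $B:H\to H$ be monotone and $L$-Lipschitz. Given a nonexpansive mapping $S$ and a nonzero bounded linear operator $A$ on $H$, consider the problem of finding $\xi$ with
$$\xi\in(G_1+B)^{-1}(0)\cap\operatorname{Fix}(S),\qquad A\xi\in G_2^{-1}(0).\tag{1}$$
Its solution set is denoted by $\Upsilon$.

For the inclusion alone, Tseng [13] introduced the iteration
$$b_j=J^{G_1}_\lambda(a_j-\lambda Ba_j),\qquad a_{j+1}=b_j+\lambda(Ba_j-Bb_j),$$
where $J_\lambda^G=(I+\lambda G)^{-1}$. Cholamjiak, Hieu and Cho [4] studied a relaxed, self-adaptive version. Haghi, Safari and Fallahi [7] added steps for the other two constraints in (1). Their Theorem 3.4 states that strong monotonicity of $B$ gives R-linear convergence for all $G_1,G_2,A,S$ with $\Upsilon\ne\emptyset$. Its proof proceeds through Q-linear convergence.

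Rates under weaker growth conditions go back to Rockafellar [11] and Luque [10]. See [2, 13] for linear rates and [8] for rates under general error bounds. The closest converse results known to us are those of Luke, Teboulle and Thao [9] and Garrigos, Rosasco and Villa [6]. They show that, for a fixed problem, linear decrease with constants uniform over the initial points forces an error bound. These results do not say which operators $B$ satisfy the conclusion of [7, Theorem 3.4]. In that conclusion the constants may depend on the orbit, but the other data are arbitrary.

We study this question through the numbers
$$\kappa_n=\frac{L\,4^{-n}}{\omega(2^{-n})},\qquad \omega(s)=\inf_{\|x-\xi\|=s}\langle Bx-B\xi,x-\xi\rangle,\tag{2}$$
assuming $\omega>0$. A standard argument bounds the number of iterations by a sum of the $\kappa_n$ (Theorem 3.4). The contribution of this paper is in the following two results.

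* **A lower bound for every $B$** (Theorem 3.6). We construct a Lipschitz convex function $g$ such that $G_1=\partial g$ steers one orbit through regions of weak growth at successive scales. For a gradient $B$, this costs a fixed fraction of the whole sum. For general $B$, it costs a fixed fraction of the sum over any set of indices whose intervals $[n,n+\log_2\kappa_n]$ are disjoint. The initial step-size must satisfy $\lambda_0L\le c_0$, where $c_0$ is a small absolute constant.
* **Disjointness cannot be dropped** (Theorem 3.7). For every possible sequence $(\kappa_n)$ we construct an operator on $\ell^2$, with comparable condition numbers, for which the smaller bound has the true order. No choice of the other data makes it slower.

Section 2 collects definitions and known facts. Section 3 contains the bounds, the resulting criteria for linear convergence, and a planar example. Section 4 concludes.

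## 2 Preliminaries

Put $D(x,y)=\langle Bx-By,x-y\rangle$, and $\hat x=x/\|x\|$ for $x\neq0$. Throughout, we fix $\xi$ and assume that
$$\omega(s)>0\quad\text{for all }s>0.\tag{3}$$
Remark 3.10 shows that this loses nothing in the criteria for linear convergence.

We have $\omega(s)\le Ls^2$, and monotonicity gives $\omega(ts)\le t\omega(s)$ for $0<t\le1$. Hence
$$\kappa_n\ge1,\qquad\kappa_{n+1}\ge\kappa_n/2\qquad(n\ge0).\tag{4}$$
A real sequence satisfying (4) is called a *profile*, and (2) is the profile of $B$ at $\xi$. For every profile, $2^{-n}/\kappa_n$ is nonincreasing and tends to zero. Two positive sequences are *comparable* if their ratio is bounded above and away from zero.

A set $\mathcal I$ of nonnegative integers is *separated* if $n'-n>\log_2\kappa_n$ for all $n<n'$ in $\mathcal I$. Define
$$\Sigma(N)=\sum_{n=0}^N\kappa_n,\qquad \Pi(N)=\max\Big\{\sum_{n\in\mathcal I}\kappa_n:\ \mathcal I\subset\{0,\dots,N\}\text{ separated}\Big\}.$$

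A sequence $(a_j)$ converges to $\xi$

1. *R-linearly* if $\limsup_j\|a_j-\xi\|^{1/j}<1$;
2. *Q-linearly* if $\|a_{j+1}-\xi\|\le q\|a_j-\xi\|$ for some $q<1$ and all large $j$.

We measure its speed by
$$T(N)=\#\{j:\|a_j-\xi\|>2^{-N}\}.$$
If $\|a_j-\xi\|$ is eventually nonincreasing, R-linear convergence is equivalent to $T(N)=O(N)$.

The operator $B$ is *3-cyclically monotone* if
$$\langle Bx,y-x\rangle+\langle By,z-y\rangle+\langle Bz,x-z\rangle\le0\quad\text{for all }x,y,z.$$
Gradients of convex functions have this property.

**Lemma 2.1** ([1]).

1. *If $G$ is maximal monotone, then $I-J_\lambda^G$ is firmly nonexpansive and vanishes exactly on $G^{-1}(0)$.*
2. *If $g,h:H\to\mathbb R$ are continuous and convex, then $\partial g$ is maximal monotone with nonempty values, and $\partial(g+h)=\partial g+\partial h$.*
3. *If $\varphi:H\to[0,\infty]$ is proper and convex, its Moreau envelope $x\mapsto\inf_v\{\varphi(v)+\frac12\|x-v\|^2\}$ is convex and has a $1$-Lipschitz gradient.*

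**Theorem 2.2** (Dilworth [5]). *A finite or infinite partially ordered set with no three pairwise incomparable elements is the union of two totally ordered subsets.*

## 3 Main Results

We first recall the method of [7]. We allow every $\theta\in(0,1]$, which includes the range used there.

**Algorithm 3.1.**

**Initialization:** Take $a_0\in H$, $\lambda_0,\lambda'>0$, $\alpha,\eta,\theta\in(0,1]$ and $\mu\in(0,1)$.

**Step 1.** Set $f_j=a_j-\alpha\|A\|^{-2}A^*(I-J_{\lambda'}^{G_2})Aa_j$.

**Step 2.** Set
$$b_j=J_{\lambda_j}^{G_1}(f_j-\lambda_jBf_j),\qquad t_j=(1-\theta)f_j+\theta b_j+\theta\lambda_j(Bf_j-Bb_j),$$
and $a_{j+1}=\eta t_j+(1-\eta)St_j$.

**Step 3.** Set $\lambda_{j+1}=\min\{\lambda_j,\ \mu\|f_j-b_j\|/\|Bf_j-Bb_j\|\}$, with $\lambda_{j+1}=\lambda_j$ if $Bf_j=Bb_j$.

The step-sizes are nonincreasing and bounded below by $\lambda:=\min\{\lambda_0,\mu/L\}$.

In the lemmas and proofs we assume $\xi=0$ and $B0=0$. This is achieved by translating the data and moving the constant $B\xi$ from $B$ to $G_1$, which only translates the iterates.

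**Lemma 3.2.** *Let $(\kappa_n)$ be a profile.*

1. *There are a separated set $\mathcal I\subset\{0,\dots,N\}$ and a partition $(J_i)_{i\in\mathcal I}$ of $\{0,\dots,N\}$ such that $\kappa_n\le\kappa_i$ and $|n-i|\le\log_2\kappa_i$ for $n\in J_i$.*
2. *$\frac13\sum_{n\le N}\kappa_n/(1+\ln\kappa_n)\le\Pi(N)\le\Sigma(N)$.*
3. *Comparable profiles have comparable sequences $\Pi$.*

**Proof.** Choose an unused index $i$ with largest $\kappa_i$, let $J_i$ consist of the unused indices within distance $\log_2\kappa_i$ of it, and repeat. This proves 1.

For 2, note that $|J_i|\le3(1+\ln\kappa_i)$ and that $x/(1+\ln x)$ increases on $[1,\infty)$.

For 3, let $2^{-q}\kappa_n\le\kappa_n'\le2^q\kappa_n$ with $q\in\mathbb N$. Taking every $(q+1)$-th element splits a set separated for one profile into $q+1$ sets separated for the other. $\square$

### The upper bound

Put
$$m_j=\lambda_j^{-1}(f_j-b_j)-(Bf_j-Bb_j)\in(G_1+B)b_j.$$
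Inequality (5) below is the usual one for methods of this type [12, 13].

**Lemma 3.3.** *For all $p\in H$ and all $j$,*
$$\|t_j-p\|^2\le\|f_j-p\|^2-2\theta\lambda_j\langle m_j,b_j-p\rangle-\theta\big(\|f_j-b_j\|^2-\lambda_j^2\|Bf_j-Bb_j\|^2\big).\tag{5}$$
*Suppose $0\in\Upsilon$. There is $j_0$, equal to $0$ if $\lambda_0L\le\mu$, such that for $j\ge j_0$,*
$$\|f_j\|\le\|a_j\|,\qquad\|a_{j+1}\|^2\le\|f_j\|^2-2\theta\lambda D(b_j,0)-\tfrac{\theta(1-\mu)}2\|f_j-b_j\|^2.\tag{6}$$
*If $\nu\ge\nu_*:=48/(\theta(1-\mu))$ of the indices $j\ge j_0$ satisfy $s<\|a_j\|\le2s$, then there are $b\in H$ and $m\in(G_1+B)b$ with*
$$\frac s2\le\|b\|\le3s,\qquad D(b,0)\le\frac{3s^2}{\theta\lambda\nu},\qquad\|m\|\le\frac s\lambda\sqrt{\frac{\nu_*}\nu}.\tag{7}$$

**Proof.** Since $t_j=f_j-\theta\lambda_jm_j$, inequality (5) follows from convexity and the identity
$$\|f-v-p\|^2=\|f-p\|^2-2\langle v,b-p\rangle-\|f-b\|^2+\|f-b-v\|^2,$$
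applied with $v=\lambda_jm_j$.

For $y=(I-J_{\lambda'}^{G_2})Aa_j$, Lemma 2.1 gives $\langle y,Aa_j\rangle\ge\|y\|^2$. Expanding the square yields $\|f_j\|\le\|a_j\|$. Also $\|a_{j+1}\|\le\|t_j\|$, and monotonicity of $G_1$ gives $\langle m_j,b_j\rangle\ge D(b_j,0)$.

Since $\lambda_j/\lambda_{j+1}\to1$, Step 3 gives
$$\lambda_j\|Bf_j-Bb_j\|\le\tfrac{1+\mu}2\|f_j-b_j\|$$
for all $j$ from some $j_0$ on. If $\lambda_0L\le\mu$, it holds for all $j$. Now (5) with $p=0$ gives (6). We also obtain $\|m_j\|\le2\|f_j-b_j\|/\lambda$.

By (6), the indices $j\ge j_0$ with $s<\|a_j\|\le2s$ are consecutive. So there is a step with both endpoints in this shell and $\|a_j\|^2-\|a_{j+1}\|^2\le6s^2/\nu$. For that step, $s<\|f_j\|\le2s$ and $\|f_j-b_j\|^2\le\nu_*s^2/(4\nu)$. Together with (6), this proves (7) for $(b_j,m_j)$. $\square$

**Theorem 3.4.** *Assume (3) and $\xi\in\Upsilon$. Every sequence generated by Algorithm 3.1 converges strongly to $\xi$, and*
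$$T(N)\le T_0+\frac{48}{(1-\mu)\theta\lambda L}\,\Sigma(N+1).$$
*Here $T_0$ is independent of $N$, and $T_0=0$ if $\lambda_0L\le\mu$ and $\|a_0-\xi\|\le1$. If $(\kappa_n)$ is bounded, the convergence is Q-linear.*

**Proof.** Let $\nu_n=\#\{j\ge j_0:2^{-n}<\|a_j\|\le2^{1-n}\}$. In (7) we have $D(b,0)\ge\omega(s/2)$. Hence $\nu_n$ is finite for every $n\in\mathbb Z$, so $a_j\to0$, and
$$\nu_n\le\max\{\nu_*,\ 12\kappa_{n+1}/(\theta\lambda L)\}\qquad(n\ge1).$$
Let $T_0$ count the indices with $j<j_0$ or $\|a_j\|>1$. Then $T(N)\le T_0+\sum_{n=1}^N\nu_n$, which gives the bound.

If $\kappa_n\le\kappa$ for all $n$, then $D(b,0)\ge L\|b\|^2/(4\kappa)$ for $\|b\|\le1$. By (6), $b_j\to0$. Thus, for some $\delta\in(0,1)$ and all large $j$,
$$\|a_{j+1}\|^2\le\|f_j\|^2-\delta(\|b_j\|^2+\|f_j-b_j\|^2)\le(1-\delta/2)\|a_j\|^2.\qquad\square$$

### The lower bound

The points that nearly attain $\omega(2^{-n})$ may lie in unrelated directions, and $B$ need not be small at them. We use one convex function to cancel $B$ at selected points and another to guide the orbit between them.

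In the proofs of this subsection we take $L=1$, replacing $(B,G_1,\lambda_0)$ by $(B/L,G_1/L,\lambda_0L)$. Put $Q=2^{13}$. A *chain* is a finite or infinite sequence of pairs $(x_i,\gamma_i)$, $i=0,1,\dots$, such that, with $s_i=\|x_i\|$,
$$\begin{gathered}0<\gamma_i\le s_i,\qquad D(x_i,0)\le2\gamma_is_i,\\ s_{i+1}\le Q^{-2}s_i,\qquad\gamma_{i+1}\le Q^{-2}\gamma_i,\qquad\langle\hat x_i,\hat x_{i+1}\rangle\ge-\tfrac12.\end{gathered}\tag{8}$$
It is *sparse* if also $s_{i+1}\le Q^{-2}\gamma_i$ for all $i$.

**Lemma 3.5.** *Let a chain be given. Suppose that it is sparse or that $B$ is 3-cyclically monotone. Then there is a Lipschitz convex function $g$, minimized at $0$, with the following property. If $G_1=\partial g$, $G_2=0$, $S=I$, $a_0=x_0/Q$ and $\lambda_0\le Q^{-7}$, then for each $i$ at least $Q^{-4}s_i/(\theta\lambda_0\gamma_i)$ iterates satisfy*
$$\frac{s_i}{4Q}<\|a_j\|\le\frac{2s_i}Q.$$

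**Proof.** A finite chain can be continued by $x_{i+1}=Q^{-2}\gamma_i\hat x_i$ and $\gamma_{i+1}=s_{i+1}$, so assume that it is infinite. Let $\Delta_i=\operatorname{conv}\{0,x_i,x_{i+1}\}$. The proof has four steps.

*Step 1. Cancelling $B$.* We find a Lipschitz convex $g_0\ge0$ with $g_0(0)=0$ such that
$$\langle w,p-b\rangle\le8\min\{\gamma_i,Q\|p\|\}\,(\|b\|+\|p\|)\tag{9}$$
whenever $w\in(\partial g_0+B)b$, $p\in\Delta_i$ and $\|p\|\ge s_{i+1}/Q$.

It suffices to arrange two properties:

* (a) $\langle w,x_i-b\rangle\le4\gamma_i(s_i+\|b\|)$ for all $i$ and all $w\in(\partial g_0+B)b$;
* (b) for $p\in\Delta_i$, the set $(\partial g_0+B)p$ contains a vector of norm at most $\|p\|+5s_{i+1}$.

Indeed, (b) and monotonicity give the bound with $Q\|p\|$ in (9). For the other bound, write $p=cx_i+c'x_{i+1}$ with $c,c'\ge0$ and $c+c'\le1$. The angle condition in (8) gives $cs_i+c's_{i+1}\le2\|p\|$. Combining (a) with $\langle w,-b\rangle\le0$, we get $\langle w,p-b\rangle\le4\gamma_i(2\|p\|+\|b\|)$.

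If $B$ is 3-cyclically monotone, take $g_0=0$. Then (b) is clear, and (a) follows from $\langle Bb,x_i-b\rangle\le D(x_i,0)$.

If the chain is sparse, put
$$q_i=3\gamma_i\hat x_i-Bx_i,\qquad g_0(x)=\sum_i\max\{0,\langle q_i,x-x_i\rangle\}.$$
We have $\|q_i\|\le4s_i$ and $\langle q_i,x_i\rangle\ge\gamma_is_i$. So the $i$-th term vanishes at $x_i$ and on the ball $\|x\|\le\gamma_i/4$. Hence all terms of index at most $i$ vanish on $\Delta_i$ and have $0$ as a subgradient there. The sum of the later terms is $5s_{i+1}$-Lipschitz. This proves (b).

At $x_i$ we may instead use the subgradient $q_i$ of the $i$-th term. Thus $(\partial g_0+B)x_i$ contains a vector of norm at most $3\gamma_i+5s_{i+1}\le4\gamma_i$. Monotonicity gives (a).

*Step 2. A path and a guiding function.* Define
$$z_{2i}=x_i/Q,\qquad z_{2i+1}=\tfrac12s_{i+1}(\hat x_i+\hat x_{i+1}),\qquad r_k=\|z_k\|.$$
By (8), $r_{k+1}\le2r_k/Q$ and $\langle\hat z_k,\hat z_{k+1}\rangle\ge\frac12$. Let $e_k$ be the unit vector in the direction $z_k-z_{k+1}$. Then $\|e_k-\hat z_k\|\le4/Q$, so
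$$\langle e_k,z_{k+1}\rangle\ge(\tfrac12-\tfrac4Q)r_{k+1}.$$

Let $\mathcal P$ be the union of the segments $(z_{k+1},z_k]$. Write $i=\lfloor k/2\rfloor$. A point $p=z_{k+1}+te_k$ of the $k$-th segment belongs to $\Delta_i$ and satisfies
$$s_{i+1}/Q\le r_{k+1}<\|p\|\le r_k,\qquad\|p\|\le t+r_{k+1}\le2\|p\|.$$

Put
$$\rho_k(y)=\langle e_k,y\rangle+\tfrac14\|y-\langle e_k,y\rangle e_k\|.$$
This function is convex and $\frac54$-Lipschitz. The function $\rho_k(x-z_{k+1})$ vanishes at $x=z_{k+1}$ and is negative for $\|x\|\le2r_{k+1}/Q$. It is therefore nonpositive at $0$ and on all segments after the $k$-th.

Let $\Lambda_{2i}=Q^2$ and $\Lambda_{2i+1}=Q$. Let $\Phi_k$ be the continuous convex function which vanishes on $(-\infty,0]$ and satisfies
$$\Phi_k'(t)=\Lambda_k\min\{\gamma_i,\ Q^3r_k,\ Q^3(t+r_{k+1})\}\qquad(t>0).$$
These slopes satisfy
$$\sup\Phi_{k+1}'\le Q^{-1}\inf_{t>0}\Phi_k'(t).$$
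For even $k$ the two sides are equal. For odd $k$, the supremum is at most $Q^2\gamma_{i+1}$, while the infimum is $Q\min\{\gamma_i,Q^2s_{i+1}\}\ge Q^3\gamma_{i+1}$.

Consequently
$$g_1(x)=\sum_k\Phi_k(\rho_k(x-z_{k+1}))$$
is convex, Lipschitz and nonnegative, with $g_1(0)=0$. Take $g=g_0+g_1$. Then $0\in\Upsilon$.

*Step 3. A one-step estimate.* Fix $p=z_{k+1}+te_k$ on the $k$-th segment and put $\Gamma=\Phi_k'(t)$. Then
$$Q\min\{\gamma_i,Q\|p\|\}\le\Gamma\le\min\{Q^2\gamma_i,\ 2Q^5\|p\|\}.\tag{10}$$
The terms of $g_1$ before the $k$-th are nonnegative and vanish at $p$. The sum of the later terms is $(2\Gamma/Q)$-Lipschitz. Hence
$$g_1(b)-g_1(p)\ge\Gamma\big(\rho_k(b-p)-\tfrac2Q\|b-p\|\big).$$
Combining the subgradient inequality with (9) and (10), we obtain $\langle m,b-p\rangle\ge\Gamma R(b)$ for all $m\in(\partial g+B)b$, where
$$R(x)=\rho_k(x-p)-\tfrac{10}Q\|x-p\|-\tfrac{16}Q\|p\|.$$

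The function $R$ is $2$-Lipschitz. Here $f_j=a_j$, $t_j=a_{j+1}$ and $\lambda_j\le\frac12$, so (5) yields
$$\begin{aligned}\|a_{j+1}-p\|^2-\|a_j-p\|^2&\le\theta\big(-2\lambda_j\Gamma R(a_j)+4\lambda_j\Gamma\|a_j-b_j\|-\tfrac34\|a_j-b_j\|^2\big)\\&\le-2\theta\lambda_j\Gamma\big(R(a_j)-\tfrac83\lambda_j\Gamma\big).\end{aligned}$$
By (10), $\lambda_0\Gamma\le2Q^{-2}\|p\|$. Thus, whenever $\|a_j-p\|\le\|p\|/4$,
$$\|a_{j+1}-p\|^2\le\|a_j-p\|^2-2\theta\lambda_j\Gamma\big(\rho_k(a_j-p)-\tfrac{20}Q\|p\|\big).\tag{11}$$
Since $\rho_k(y)\ge-\|y\|$, under the same condition we have
$$\|a_{j+1}-p\|^2\le\|a_j-p\|^2+\theta\lambda_0\Gamma\|p\|.\tag{12}$$

*Step 4. The orbit follows the path.* Put $\varepsilon=1/20$, and let $U(p)$ be the closed ball with centre $p$ and radius $\varepsilon\|p\|$. We claim that for every $j$ there is $p_j\in\mathcal P$ with $a_j,a_{j+1}\in U(p_j)$.

Suppose that $a_j$ lies in one of these balls, as $a_0=z_0$ does. Minimize $\|a_j-p\|^2-\varepsilon^2\|p\|^2$ over the compact set $\mathcal P\cup\{0\}$. The minimum is nonpositive and $a_j\ne0$. So a minimizer $p$ lies on some segment $(z_{k+1},z_k]$, and $d:=\|a_j-p\|\le\varepsilon\|p\|$.

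If $d\le\varepsilon\|p\|/2$, then (12) and $\lambda_0\Gamma\le2Q^{-2}\|p\|$ give $a_{j+1}\in U(p)$.

Otherwise, differentiate the minimized function in the feasible direction $-e_k$. This gives
$$\langle e_k,a_j-p\rangle\ge-\varepsilon^2\|p\|\ge-2\varepsilon d.$$
It follows that
$$\rho_k(a_j-p)\ge\frac d4-\frac52\varepsilon d=\frac d8\ge\frac{\|p\|}{320}\ge\frac{20}Q\|p\|.$$
Now (11) gives $a_{j+1}\in U(p)$. The claim follows by induction.

The claim implies $\|p_0\|\ge r_0/2$ and $\|p_{j+1}\|\ge\|p_j\|/2$. By Theorem 3.4, $a_j\to0$, so $p_j\to0$. Hence for each $i$ some $p=p_j$ satisfies $r_{2i}/2\le\|p\|\le r_{2i}$, and this point lies on segment $2i$.

By (12) and induction, $\|a_{j+l}-p\|\le\|p\|/4$ for
$$0\le l\le\Big(\frac1{16}-\varepsilon^2\Big)\frac{\|p\|}{\theta\lambda_0\Gamma}.$$
These iterates lie in the stated annulus. Since $\|p\|\ge s_i/(2Q)$ and $\Gamma\le Q^2\gamma_i$, there are at least $Q^{-4}s_i/(\theta\lambda_0\gamma_i)$ of them. $\square$

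By a *test problem* we mean data $G_1=\partial g$, $G_2=0$, $A=S=I$ and an initial point $a_0$, where $g$ is Lipschitz and convex, $\xi\in\Upsilon$ and $\|a_0-\xi\|\le1$.

**Theorem 3.6.** *There are absolute constants $c,c_0>0$ with the following properties. Let $B$ be monotone and $L$-Lipschitz and satisfy (3). Put $\Theta=\Sigma$ if $B$ is 3-cyclically monotone, and $\Theta=\Pi$ otherwise.*

1. *For every $N$ there is a test problem on which*
$$T(N+15)\ge\frac{c}{\theta\lambda_0L}\,\Theta(N).\tag{13}$$
2. *For every infinite set $\mathcal N\subset\mathbb N$ there is a single test problem on which (13) holds for infinitely many $N\in\mathcal N$.*
3. *If $(\kappa_n)$ is unbounded, there is a test problem on which the convergence is not Q-linear.*

*In each case the same test problem works for all parameters of Algorithm 3.1 with $\lambda_0L\le c_0$.*

**Proof.** Take $c_0=Q^{-7}$. Put $\gamma_n=2^{-n}/\kappa_n$, and choose $x_n$ with $\|x_n\|=2^{-n}$ and $D(x_n,0)\le2\gamma_n2^{-n}$. Let $\mathcal I$ be the set of all indices in the 3-cyclically monotone case, and any separated set otherwise. We extract at most $54$ chains from it.

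Group the elements of $\mathcal I$ by the value of $\lfloor-\log_2\gamma_n\rfloor$, and call the least element of each group its leader. If $n'$ has leader $n$, then $\kappa_{n'}\le2^{1+n-n'}\kappa_n$. So the sum of the $\kappa_{n'}$ over that group is at most $4\kappa_n$.

List the leaders in increasing order and split them into $27$ classes by position modulo $27$. For $n<n'$ in one class,
$$2^{-n'}\le Q^{-2}2^{-n},\qquad\gamma_{n'}\le Q^{-2}\gamma_n.$$
If $\mathcal I$ is separated, then also $2^{-n'}\le Q^{-2}\gamma_n$.

Within a class, write $n\prec n'$ if some increasing sequence in that class leads from $n$ to $n'$ with consecutive directions having inner product at least $-\frac12$. Three unit vectors cannot have all pairwise inner products below $-\frac12$. By Theorem 2.2, the class is the union of two totally ordered sets. Inserting the connecting sequences turns each into a chain, which is sparse if $\mathcal I$ is separated.

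Thus at most $54$ chains cover the leaders. Apply Lemma 3.5 to each. The annuli belonging to one chain are disjoint, and the annulus belonging to $x_n$ lies outside the ball of radius $2^{-n-15}$. For every $N$, one of these test problems therefore satisfies
$$T(N+15)\ge\frac{Q^{-4}}{216\,\theta\lambda_0}\sum_{n\in\mathcal I,\ n\le N}\kappa_n.$$
Take $c=Q^{-4}/432$. Part 1 follows, with $\mathcal I$ a set attaining $\Pi(N)$ in the general case. Part 2 for $\Theta=\Sigma$ follows by the pigeonhole principle.

For part 2 with $\Theta=\Pi$, we build one separated set in stages. Choose an integer $M$ exceeding all previously used values of $N$ and all numbers $n+\log_2\kappa_n$ for indices already selected. By Lemma 3.2, $\Pi(N)\to\infty$, so some $N\in\mathcal N$ has $N>M$ and $\Pi(N)\ge2\Pi(M)$. Adjoin the elements larger than $M$ of a set attaining $\Pi(N)$. They preserve separation and have total weight at least $\Pi(N)/2$. After infinitely many stages, the pigeonhole principle applies again.

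For part 3, choose $\mathcal I$ so that $\kappa_n$ is unbounded on it. Then $\kappa_n$ is unbounded on one of the chains. The corresponding orbit spends arbitrarily many steps in annuli whose radii have ratio $8$. This excludes Q-linear convergence. $\square$

### The packing bound is attained

Theorems 3.4 and 3.6 match for gradients. To attain $\Pi$, we add to a gradient a monotone operator $V$ for which, inside a cone, $\langle Vx-Vy,x-y\rangle$ vanishes along rays but is positive between different rays. A monotone $G_1$ cannot cancel this positive term.

**Theorem 3.7.** *Let $(\kappa_n)$ be any profile, with packing numbers $\Pi$. On $H=\mathbb R\times\ell^2$ there are a convex function $F$ and a monotone operator $V$ with the following properties.*

1. *Both $\nabla F$ and $\nabla F+V$ are $4$-Lipschitz, and their profiles at $0$, computed with $L=4$, lie between $\kappa_n$ and $512\kappa_n$.*
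2. *For $B=\nabla F+V$, all data with $0\in\Upsilon$, and all parameters and initial points,*
$$T(N)\le T_0+K\,\Pi(N+3).$$
*Here $T_0$ is as in Theorem 3.4, and $K$ depends only on $\theta,\mu,\lambda_0$.*

**Proof.** *Step 1. The operators.* Put $s_k=2^{-k}$, $\gamma_k=s_k/\kappa_k$ and $x_k=s_k(1,e_k)$, where $(e_k)_{k\ge0}$ is now the standard basis of $\ell^2$. Define
$$F(x)=\inf_w\Big\{\sum_kw_k\gamma_ks_k+\frac12\Big\|x-\sum_kw_kx_k\Big\|^2\Big\},$$
where $w$ ranges over finitely supported nonnegative sequences with $\sum_k w_k\le1$. This is a Moreau envelope. So $F$ is convex, $\nabla F$ is $1$-Lipschitz, and $F\ge0=F(0)$.

Next define
$$h(s,y)=\max_{\|u\|\le1}\big(2\langle u,y\rangle-s\|u\|^2\big),\qquad V(s,y)=(-h(s,y),\,y).$$
The operator $V$ is $\sqrt6$-Lipschitz and $V0=0$. Let $x=(s,y)$ and $x'=(s',y')$ with $s\ge s'$, and let $u$ attain $h(x)$. Then $h(x)-h(x')\le2\langle u,y-y'\rangle-(s-s')\|u\|^2$, whence
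$$\langle Vx-Vx',x-x'\rangle\ge\|y-y'-(s-s')u\|^2\ge0.$$
For $v=\beta(1,p)$ with $\beta>0$ and $\|p\|\le1$, we have $Vv=\beta(-\|p\|^2,p)$. For two such points,
$$\langle Vv,v\rangle=0,\qquad\langle Vv-Vv',v-v'\rangle=\beta\beta'\|p-p'\|^2.\tag{14}$$

*Step 2. The profiles.* Let $\|x\|=s_n$ and $v=\sum_k w_kx_k$. If $\|x-v\|\ge s_n/8$, the expression defining $F$ is at least $\gamma_ns_n/128$. Otherwise
$$\tfrac78s_n\le\|v\|\le\sqrt2\sum_{k\le n}w_ks_k+s_n/\sqrt2,$$
and the expression is at least $\gamma_ns_n/9$. Hence $\langle\nabla F(x),x\rangle\ge F(x)\ge\gamma_ns_n/128$.

At $x=x_n/\sqrt2$, convexity gives $\langle\nabla F(x),x\rangle\le F(x_n)/(\sqrt2-1)\le3\gamma_ns_n$, while $\langle Vx,x\rangle=0$. This proves part 1.

*Step 3. Slow shells.* Consider a run with $B=\nabla F+V$, and let $\nu_n$ be as in Theorem 3.4. Below, $K$ denotes varying constants depending only on $\theta,\mu,\lambda_0$, and $K_0$ is a sufficiently large constant of the same kind.

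Suppose that $n\ge1$ and $\nu_n\ge K_0$. Take $(b^n,m^n)$ from (7) with $s=s_n$. Since $F(b^n)\le D(b^n,0)\le Ks_n^2/\nu_n$, there is $v^n=\sum_k w_kx_k$ with
$$\|b^n-v^n\|\le Ks_n/\sqrt{\nu_n}\le s_n/4,\qquad\sum_kw_k\gamma_ks_k\le Ks_n^2/\nu_n.$$
Write $v^n=\beta_n(1,p^n)$, where $\beta_n=\sum_k w_ks_k$ and $p_k^n=w_ks_k/\beta_n$. Then $p^n$ is a probability vector, $s_n/6\le\beta_n\le4s_n$, and
$$\sum_kp_k^n2^{k-n}\le6,\qquad\sum_kp_k^n\gamma_k\le Ks_n/\nu_n.\tag{15}$$
The first inequality gives $\sum_{k\le n+3}p_k^n\ge\frac12$. The second and the Cauchy–Schwarz inequality then give
$$\nu_n\le K\sum_{k\le n+3}p_k^n\,\frac{s_n}{\gamma_k}.\tag{16}$$

Let $n<n'$ be two such indices and put $\nu=\min\{\nu_n,\nu_{n'}\}$. Since $G_1+\nabla F$ is monotone, (7) yields
$$\langle Vb^n-Vb^{n'},b^n-b^{n'}\rangle\le\langle m^n-m^{n'},b^n-b^{n'}\rangle\le Ks_n^2/\sqrt\nu.$$
Replacing $b^n,b^{n'}$ by $v^n,v^{n'}$ changes the left side by at most $Ks_n^2/\sqrt\nu$. By (14),
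$$\|p^n-p^{n'}\|^2\le K\,2^{n'-n}/\sqrt\nu.\tag{17}$$

*Step 4. Summation.* Partition $\{0,\dots,N+3\}$ as in Lemma 3.2. Fix a part $J_i$, and put $\kappa=\kappa_i$ and $\ell=1+2\log_2\kappa$. It suffices to prove that the sum of $\nu_n$ over $n\ge1$ with $n+3\in J_i$ is at most $K\kappa$.

The indices with $\nu_n<\max\{K_0,\sqrt\kappa\}$ contribute at most $\ell\max\{K_0,\sqrt\kappa\}\le K\kappa$. Split the others into at most $16$ sets of diameter at most $\frac18\log_2\kappa$. Let $E$ be one of these sets and let $n_0=\min E$. By (17),
$$\|p^n-p^{n_0}\|\le K\kappa^{-1/16}\qquad(n\in E).$$
For $n\in E$ and $k\le n+3$ we have $s_n/\gamma_k\le8\kappa_{n+3}\le8\kappa$. Summing a geometric series gives, for every $k$,
$$\sum_{n\in E,\ n+3\ge k}s_n/\gamma_k\le16\kappa.$$

Now sum the right side of (16), without its factor $K$, over $E$. The terms with $k\le n_0+3$ contribute at most $\sum_{n\in E}s_n/\gamma_{n_0+3}\le16\kappa$. There are at most $\ell$ other values of $k$, and for them $p_k^n\le p_k^{n_0}+K\kappa^{-1/16}$. They contribute at most
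$$16\kappa\big(1+K\ell\kappa^{-1/16}\big)\le K\kappa.$$
Hence $\sum_{n=1}^N\nu_n\le K\sum_{i\in\mathcal I}\kappa_i\le K\Pi(N+3)$. $\square$

### Criteria for linear convergence

Call $B$ *R-universal at $\xi$* if Algorithm 3.1 converges R-linearly to $\xi$ for all $G_1,G_2,A,S$ with $\xi\in\Upsilon$, all parameters and all initial points. Define *Q-universal* in the same way. Up to the range of $\theta$, R-universality is the conclusion of [7, Theorem 3.4]. The criteria below are the same for either range, because Theorem 3.6 holds for every $\theta$ and $\mu$.

**Corollary 3.8.** *Let $B$ be monotone and Lipschitz and satisfy (3).*

1. *$B$ is Q-universal at $\xi$ if and only if $(\kappa_n)$ is bounded.*
2. *If $B$ is 3-cyclically monotone, it is R-universal at $\xi$ if and only if $\Sigma(N)=O(N)$.*
3. *In general, $\Sigma(N)=O(N)$ is sufficient for R-universality and $\Pi(N)=O(N)$ is necessary. In particular, it is necessary that*
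$$\sum_{n\le N}\frac{\kappa_n}{1+\ln\kappa_n}=O(N).$$

**Proof.** Sufficiency follows from Theorem 3.4. Necessity in part 1 is Theorem 3.6(3). If $\Theta(N)/N$ is unbounded, apply Theorem 3.6(2) to a set $\mathcal N$ along which it tends to infinity. The resulting orbit has $T(N)\ne O(N)$. The last assertion follows from Lemma 3.2. $\square$

Neither condition in part 3 can be improved using the order of the profile alone.

**Corollary 3.9.** *Fix a profile $(\kappa_n)$. Consider the monotone Lipschitz operators on $\ell^2$ whose profile at $0$ is comparable to it.*

1. *All of them are R-universal at $0$ if and only if $\Sigma(N)=O(N)$.*
2. *At least one of them is R-universal at $0$ if and only if $\Pi(N)=O(N)$.*

**Proof.** Combine Corollary 3.8 and Lemma 3.2(3) with the operators of Theorem 3.7, using $\nabla F$ for part 1 and $\nabla F+V$ for part 2. $\square$

**Remark 3.10.** If (3) fails, then $B$ is not R-universal. In that case $\kappa_n=\infty$ for large $n$, and we run the proof of Theorem 3.6(2) with the profile $\min\{\kappa_n,2^n\}$. Condition (3) is then needed only to know that $a_j\to\xi$. So the resulting orbit either fails to converge to $\xi$ or has $T(N)\ne O(N)$.

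**Example 3.11.** We show that $\Sigma(N)=O(N)$ is not necessary even in $\mathbb R^2$. For $m\ge5$, let $P_m=\{2^m,\dots,2^m+m\}$. Put
$$\kappa_n=2^m\quad(n\in P_m),\qquad\kappa_{2^m+m+i}=2^{m-i}\quad(1\le i\le m),$$
and $\kappa_n=1$ elsewhere. Then $\Sigma(N)$ has order $N\log N$.

Repeat the construction of Theorem 3.7 with $\ell^2$ replaced by $\mathbb R$ and $e_k$ replaced by
$$\phi_k=\frac{k-2^m}{2m}\quad\text{if }|k-2^m|\le2m\text{ for some }m\ge5,\qquad\phi_k=0\quad\text{otherwise}.$$
The profiles of $\nabla F$ and $B=\nabla F+V$ are still at most $512\kappa_n$. At $x=s_{n+1}\hat x_n$ we have $\langle Vx,x\rangle=0$ and $\langle\nabla F(x),x\rangle\le F(2x)\le\gamma_ns_n$. So the $(n+1)$-th term of each profile is at least $\kappa_n$, and both have partial sums of order $N\log N$. By Corollary 3.8, $\nabla F$ is not R-universal and $B$ is not Q-universal. We prove that $B$ is R-universal.

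By the proof of Theorem 3.4, $\nu_n\le K\kappa_{n+1}$. Hence the shells outside the sets $P_m$ contribute $O(N)$ to $T(N)$. Fix $m$ and put $\kappa=2^m$. It remains to show that $\sum_{n\in P_m}\nu_n\le K\kappa$. As before, it suffices to treat a set $E\subset P_m$ of diameter at most $m/8$ on which $\nu_n\ge\max\{K_0,\sqrt\kappa\}$.

Inequalities (15) are unchanged, and (17) holds for the scalars $\phi^n=\sum_kp_k^n\phi_k$ in place of $p^n$. Since $\gamma_k\ge s_k/\kappa$ for $k\le n$ and $\nu_n\le K\kappa$, (15) gives
$$\sum_kp_k^n2^{k-n}\le6,\qquad\sum_kp_k^n2^{n-k}\le K\kappa/\nu_n.\tag{18}$$
Let $\bar k_n=\sum_kkp_k^n$. The difference $k-2^m-2m\phi_k$ vanishes for $|k-2^m|\le2m$, and elsewhere its absolute value is at most $|k-n|+3m$. The exponential tail bounds implied by (18) therefore give
$$|\bar k_n-2^m-2m\phi^n|\le K.$$
By (17), $\bar k_n$ varies on $E$ by at most $K+Km\kappa^{-1/16}\le K$.

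Finally, Jensen's inequality in (18) gives $n\ge\bar k_n-3$ and $\nu_n\le K\kappa\,2^{\bar k_n-n}$. Summing this geometric series over $E$ gives at most $K\kappa$, as required.

## 4 Conclusion

In the linear convergence theorem of [7], strong monotonicity can be weakened exactly to boundedness of the numbers $\kappa_n$ if Q-linear convergence is required. For R-linear convergence, bounded arithmetic means suffice, and for gradients they are also necessary. For general monotone operators the order of the profile does not decide the question. Corollary 3.9 identifies the profiles that force R-linear convergence and those that permit it.

Two limitations remain. The lower bounds are proved only for $\lambda_0L\le c_0$, with a very small constant that we have not optimized, while the upper bounds hold for every $\lambda_0$. We also give no criterion for an individual operator that is not 3-cyclically monotone and has $\Pi(N)=O(N)$ but $\Sigma(N)\ne O(N)$.
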